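\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\CV}{\mathrm{CV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
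\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Orthogonal overfitting across ranks and model averaging\\ in unbalanced Gaussian tensor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CANDECOMP/PARAFAC (CP) regression models of increasing rank are nested, and nested linear models repeat one another's overfitting. We show that low-rank fits can behave in the opposite way. We consider independent Gaussian covariate entries and errors, fixed ranks, and $p_1\times\cdots\times p_D$ tensors with $p_1$ proportional to the sample size $n$, $1\ll p_2\ll p_1$, and all other sides $o(p_2)$. Under a signal condition, least squares fits of any two different overspecified ranks, computed from the same data, share the true row space, and the remaining parts of their row spaces are asymptotically orthogonal. If $r$ is the largest rank, this holds in the whole range $\lim rp_1/n<1$ when $p_3\cdots p_D\ge r$, and for $\lim rp_1/n\le1/6$ in general, including matrices. The overlap of two overfitted models therefore recovers the true rank, without a penalty or a variance estimate, at the optimal order of signal strength. We also obtain the exact limiting loss of averages over ranks, in which the excess losses of overfitted models are multiplied by their squared weights, and the limit of the cross-validation criterion.
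\end{abstract}

\section{Introduction}\label{sec1}

Images and multichannel recordings enter regression models as arrays that may have far more entries than there are observations. The CP regression model of \citet{zhou2013} makes estimation possible by writing the coefficient array as a sum of a few rank-one tensors. With rank $r$ and side lengths $p_1,\dots,p_D$, about $r(p_1+\cdots+p_D)$ parameters remain. In applications even this number is often a sizeable fraction of the sample size.

The rank is unknown, and it is usually selected by an information criterion or by cross-validation. \citet{bu2023} propose to average the fits of several ranks instead, with weights chosen by $J$-fold cross-validation. They call the method tensor regression model averaging (TRMA) and prove asymptotic optimality and consistency in fixed dimension. They leave open what happens when the number of parameters grows with the sample size. In that regime the loss of an average is driven by estimation error, and so by the inner products between the errors of different ranks. Bounds for one rank at a time, such as those of \citet{law2021}, do not determine these inner products.

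For nested linear models, the setting of \citet{hansen2007}, the answer is classical: a larger model reproduces the noise fitted by a smaller one. This limits the value of averaging, which can at most halve the in-sample risk of the best candidate \citep{peng2022,xu2022}; \citet{cui2026} study the non-nested case. Exact risks in proportional dimension are available for averages of linear models with prescribed or randomly drawn regressors \citep{lejeune2020,ando2023,chen2026}. A low-rank fit, however, chooses its regressors from the responses. For matrices under an orthonormal design, the Eckart--Young theorem makes these choices nested. For tensors, best approximations of successive ranks need not be nested \citep{kolda2009}, but this does not say how they are related for typical data.

This article determines the relation for Gaussian regression with isotropic Gaussian covariates of unbalanced shape. That is, $p_1/n\to\gamma>0$, $1\ll p_2\ll p_1$, the other sides are $o(p_2)$, and the ranks are fixed. The largest rank $r_S$ must satisfy $\gamma r_S<1$ if $p_3\cdots p_D\ge r_S$, and $\gamma r_S\le1/6$ otherwise. Our main theorem states that, under a signal condition, two overfitted models of different ranks have no spurious direction in common. Raising the rank by one replaces all the spurious directions by orthogonal ones, although the data are unchanged. This happens even for matrices.

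The theorem has three consequences in this setting. First, the trace of the product of two fitted row-space projectors converges to the true rank, and the order of signal strength that this requires cannot be improved by any method when the variance is unknown. Existing stability methods compare fits across subsamples \citep{taeb2020} or random starts \citep{siri2026}; here the change of rank is itself a sufficient perturbation. Second, the loss of an average has an explicit limit, in which the excess loss of each overfitted model is multiplied by its squared weight. Thus equal weights can stay within a constant factor of the true model in cases where nested linear models lose a factor proportional to the number of candidates. Third, we obtain the limit of the TRMA criterion. Asymptotic optimality can fail for fixed $J$, but the relative excess loss is $O(1/J)$.

The proof compares the profiled residual sum of squares with a spin glass indexed by subspaces. We use the ground state formula of \citet{chensen2017} and \citet{jagannath2017}, and Talagrand's positivity principle \citep{panchenko2007}. The phenomenon is analogous to chaos in temperature, and the idea of playing integration-by-parts identities of two coupled systems against each other comes from \citet{chenpanchenko2013}; see also \citet{panchenko2016}. Those results concern two systems on the same space, and do not apply to subspaces of different dimensions. Our main new device is a determinantal component of the noise that affects the larger rank and is independent of the problem at the smaller rank.

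Section \ref{sec2} introduces the model and the estimators. Section \ref{sec3} gives the conditions and theorems, Section \ref{sec4} evaluates the limits in examples, and Section \ref{sec5} discusses what remains open. All proofs are in the Appendix.

\section{Model setup and estimation}\label{sec2}

\subsection{Notation and preliminaries}

For vectors, matrices and tensors, $\ip{\cdot}{\cdot}$ is the entrywise inner product and $\|\cdot\|$ is its norm. The operator norm is $\|\cdot\|_{\rm op}$ and the smallest singular value is $s_{\min}$. If $\bB_d\in\bbR^{p_d\times r}$ has columns $\bbeta_d^{(1)},\dots,\bbeta_d^{(r)}$, we write
$$
\llbracket\bB_1,\dots,\bB_D\rrbracket=\sum_{j=1}^r\bbeta_1^{(j)}\otimes\cdots\otimes\bbeta_D^{(j)} .
$$
These are the tensors of CP rank at most $r$. Put $p=p_1$, $m=p_2$ and $\bbH=\bbR^{p_2}\otimes\cdots\otimes\bbR^{p_D}$. We identify a tensor with its mode-1 unfolding, a matrix with $p$ rows in $\bbH$. The span of these rows is the \emph{row space} of the tensor. All projectors are orthogonal. For two projectors, the \emph{overlap} $\ip{P}{P'}=\tr(PP')$ is the sum of the squared cosines of the principal angles between their ranges. It is zero for orthogonal subspaces and equals the smaller dimension for nested ones.

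\subsection{The CP tensor regression model}

We observe
\begin{equation}\label{model}
y_i=\ip{\B_0}{\X_i}+\sigma\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the entries of $\X_i\in\bbR^{p_1\times\cdots\times p_D}$ and the errors $\epsilon_i$ are independent standard normal variables. The order $D\ge2$, the noise level $\sigma>0$, the CP rank $r_0\ge0$ of $\B_0$ and the candidate ranks $1\le r_1<\cdots<r_S$ are fixed. The dimensions and $\B_0$ depend on $n$.

Let $\RSS(\B)=\sum_i(y_i-\ip{\B}{\X_i})^2$. A minimizer over tensors of bounded CP rank need not exist \citep{desilva2008}. We therefore let $\hB_{(s)}$ be \emph{any} estimator of CP rank at most $r_s$ such that
\begin{equation}\label{fit}
\RSS(\hB_{(s)})\le\inf\{\RSS(\B):\ \B\text{ has CP rank at most }r_s\}+o_p(\sqrt{nm}).
\end{equation}
Its factors need not be bounded, unique or convergent. Let $\hP_s$ and $P_0$ be the projectors onto the row spaces of $\hB_{(s)}$ and $\B_0$.

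\subsection{Model averaging estimation}

For $\w\in\calW=\{\w\in[0,1]^S:\sum_sw_s=1\}$, define
$$
\hB(\w)=\sum_{s=1}^Sw_s\hB_{(s)},\qquad L(\w)=\|\hB(\w)-\B_0\|^2 .
$$
The loss $L(\w)$ is the excess prediction error at a new covariate, and it is proportional to the Kullback--Leibler loss there. Split the sample into $J\ge2$ equal folds $I_1,\dots,I_J$, with $J$ fixed. Let $\hB^{[-j]}(\w)$ be the average of fits that satisfy \eqref{fit} on the data outside $I_j$. In model \eqref{model}, the TRMA weight $\widehat\w$ of \citet{bu2023} minimizes over $\calW$ the criterion
$$
\CV_J(\w)=\frac1n\sum_{j=1}^J\sum_{i\in I_j}\{y_i-\ip{\hB^{[-j]}(\w)}{\X_i}\}^2 .
$$

\section{Asymptotic theory}\label{sec3}

\subsection{Orthogonality across ranks}

Limits are taken as $n\to\infty$. We use the following conditions.

\begin{condition}\label{c1}
$p/n\to\gamma>0$, $m\to\infty$, $m=o(p)$, and $p_d=o(m)$ for $3\le d\le D$.
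\end{condition}

\begin{remark}
The ratios $m/p$ and $p_d/m$ may tend to zero arbitrarily slowly, and $p_3,\dots,p_D$ may be fixed. The rank-$r$ model has $\{\gamma r+o(1)\}n$ parameters. Square and cubical shapes are excluded.
\end{remark}

\begin{condition}\label{c2}
Either (i) $\gamma r_S<1$, $D\ge3$ and $p_3\cdots p_D\ge r_S$; or (ii) $\gamma r_S\le1/6$.
\end{condition}

\begin{remark}
Part (i) covers the whole range below the interpolation threshold $\gamma r_S=1$. Part (ii) includes matrices. Its constant comes from one step of the proof, Lemma \ref{lem:lower}, and we do not claim that it is sharp.
\end{remark}

\begin{condition}\label{c3}
Either $\B_0=0$, or $\B_0=\llbracket\bB_1,\dots,\bB_D\rrbracket$ with $r_0$ columns, where $\bB_2,\dots,\bB_D$ have unit columns, $s_{\min}(\bB_2)$ is bounded away from zero, $\|\bB_1\|$ is bounded, and $\lambda_n=s_{\min}(\bB_1)$ satisfies $\lambda_n^2/\sqrt{m/n}\to\infty$.
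\end{condition}

\begin{remark}
For a matrix, $\lambda_n$ can be taken to be its smallest nonzero singular value. The condition allows $\lambda_n\to0$, so a true component may be negligible in size compared with the estimation error.
\end{remark}

\begin{theorem}\label{thm1}
Suppose that Conditions \ref{c1}--\ref{c3} hold. If $r_0\le r_s<r_t$, then, in probability,
$$
\|(I-\hP_s)P_0\|+\|(I-\hP_t)P_0\|\to0\qquad\text{and}\qquad\ip{\hP_s-P_0}{\hP_t-P_0}\to0 .
$$
In particular $\tr(\hP_s\hP_t)\to r_0$, and the integer nearest to $\tr(\hP_s\hP_t)$ equals $r_0$ with probability tending to one.
\end{theorem}

Nested fits would give $\tr(\hP_s\hP_t)=r_s$. Theorem \ref{thm1} gives the smallest value that is possible for two subspaces containing the truth. The resulting rank estimator needs only an upper bound $r$ on $r_0$ and the fits of ranks $r$ and $r+1$. It is unaffected by rescaling the responses. The next result shows that the order of $\lambda_n$ in Condition \ref{c3} cannot be lowered when $\sigma$ is unknown.

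\begin{proposition}\label{prop:lower}
Suppose that Condition \ref{c1} holds and $\lambda_n^2=o(\sqrt{m/n})$. Consider the hypothesis $\B_0=0$, $\sigma^2=1$ and the alternative that $\B_0$ has rank one, $\|\B_0\|=\lambda_n$ and $\sigma^2=1-\lambda_n^2$. For every test, the sum of the type I error and the maximal type II error is at least $1-o(1)$.
\end{proposition}

\subsection{Limiting loss}

For $r_s\ge r_0$, put $\B^*_{(s)}=\B_0$. Underfitted candidates, if there are any, need a quasi-true value.

\begin{condition}\label{c4}
For each $r_s<r_0$ there is a nonrandom $\B^*_{(s)}$ whose unfolding has rank $r_s$ and nonzero singular values bounded away from zero, with the following property. Every sequence $\B$ of CP rank at most $r_s$ that minimizes $\|\B-\B_0\|$ over such tensors up to $o(1)$ satisfies $\|\B-\B^*_{(s)}\|\to0$.
\end{condition}

\begin{remark}
Condition \ref{c4} concerns $\B_0$ only. For matrices it holds if the gap between singular values $r_s$ and $r_s+1$ is bounded away from zero.
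\end{remark}

Let $P_s^*$ be the projector onto the row space of $\B^*_{(s)}$. Put $\rho_{ss}=r_s$ and $\rho_{st}=\ip{P_s^*}{P_t^*}$ for $s\ne t$, and define the $S\times S$ matrix $\Omega(\gamma)$ by
$$
\Omega_{st}(\gamma)=\frac{\sigma^2+\ip{\B^*_{(s)}-\B_0}{\B^*_{(t)}-\B_0}}{1-\gamma\rho_{st}}-\sigma^2 .
$$

\begin{theorem}\label{thm2}
If Conditions \ref{c1}--\ref{c4} hold, then $\sup_{\w\in\calW}|L(\w)-\w\tp\Omega(\gamma)\w|\to0$ in probability.
\end{theorem}

The formula is simplest when all candidates are correct. Let $v(r)=\sigma^2\gamma r/(1-\gamma r)$, and let $\bar\w=(1/S,\dots,1/S)\tp$.

\begin{corollary}\label{cor1}
If Conditions \ref{c1}--\ref{c3} hold and $r_1\ge r_0$, then, in probability and uniformly in $\w\in\calW$,
\begin{equation}\label{diag}
L(\w)\to v(r_0)+\sum_{s=1}^Sw_s^2\{v(r_s)-v(r_0)\}.
\end{equation}
(i) If $r_0=1$ and $r_s=s$, the limit of $L(\bar\w)/v(1)$ is at most $1+1/\{2(1-\gamma S)\}$.

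\noindent(ii) If $r_0\le S$, $r_s=S+s$ and $\gamma\le1/(4S)$, the limit of $\min_s\|\hB_{(s)}-\B_0\|^2/L(\bar\w)$ is at least $3(S+1)/(4r_0+16)$.
\end{corollary}

For correct nested linear models with $r_sp$ Gaussian regressors, the limit in \eqref{diag} is replaced by $\sum_{s,t}w_sw_t\,v(\min\{r_s,r_t\})$; see Lemma \ref{lem:ols}. The ratio in (i) is then at least $S/3$, and the ratio in (ii) is at most one. In tensor regression, a generous list of ranks costs much less under averaging. Note that (ii) compares the average with the best candidate. By \eqref{diag}, an average of correct models does not beat the true rank in this setting.

\subsection{Cross-validation weights}

\begin{theorem}\label{thm3}
Suppose that Conditions \ref{c1}, \ref{c3} and \ref{c4} hold, and that Condition \ref{c2} holds with $\gamma_J=\gamma J/(J-1)$ in place of $\gamma$. Then
$$
\sup_{\w\in\calW}|\CV_J(\w)-\sigma^2-\w\tp\Omega(\gamma_J)\w|=o_p(1),\qquad
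\frac{L(\widehat\w)}{\inf_{\w\in\calW}L(\w)}\le1+\frac{C}{J(1-\gamma_Jr_S)}+o_p(1),
$$
where $C$ does not depend on $J$. If moreover $r_1>r_0$ and $S\ge2$, then $\widehat\w$ converges in probability to the weight vector with
\begin{equation}\label{weights}
w_s\propto\frac{1-\gamma_Jr_s}{r_s-r_0},
\end{equation}
and $L(\widehat\w)/\inf_{\w}L(\w)$ converges in probability to a constant greater than one.
\end{theorem}

Thus, when every candidate is overfitted, each keeps a positive weight in the limit, whereas the optimal weights for nested linear models would select the smallest model. The optimal weights here are given by \eqref{weights} with $\gamma$ in place of $\gamma_J$.

\section{Numerical illustration}\label{sec4}

The numbers in this section are values of the limiting formulas, not simulation results. Table \ref{tab1} takes $r_0=1$, candidate ranks $1,\dots,S$ and $\gamma=1/(2S)$, under Condition \ref{c2}(i). The relative loss of equal weights is nearly constant in $S$ and tends to $4\log2-1\approx1.77$.

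\begin{table}[h]
\centering
\caption{Limiting loss divided by that of the true model.}\label{tab1}
\begin{tabular}{lccc}
\hline
 & $S=5$ & $S=10$ & $S=20$\\ \hline
Largest rank & 9.00 & 19.00 & 39.00\\
Equal weights, nested linear models & 2.84 & 5.10 & 9.65\\
Equal weights, tensor regression & 1.68 & 1.73 & 1.75\\ \hline
\end{tabular}
\end{table}

Next take $r_0=1$, $\gamma=0.1$ and candidate ranks $2,3,4,5$. The best candidate has relative loss $2.25$. The optimal weights are $(0.542,0.237,0.136,0.085)$, with relative loss $1.678$. Five-fold TRMA has limiting weights $(0.567,0.236,0.126,0.071)$ and relative loss $1.681$. In this example the cost of a fixed number of folds is very small compared with the gain from averaging.

\section{Discussion}\label{sec5}

In unbalanced Gaussian tensor regression with proportional sample size, overfitted models of different ranks agree only on the true row space. Their agreement identifies the rank, and their disagreement allows averaging to cancel much of the overfitting.

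Several questions remain. First, our proof does not cover $p_1\asymp p_2$ or $p_2\asymp p_3$, and so it does not cover the square and cubical simulation designs of \citet{bu2023}. For matrices it also leaves open the range $1/6<\gamma r_S<1$. Second, the results concern fits that satisfy \eqref{fit}. We do not show that block relaxation attains this accuracy. Third, we give no rate of convergence, and we expect that $m$ must be large when $\gamma$ is small. Finally, correlated covariates and non-Gaussian responses would need a replacement for Lemmas \ref{lem:ols} and \ref{lem:compare}.

\appendix
\section{Appendix: proofs}

\subsection{Conventions and two known results}

By rescaling we take $\sigma=1$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We use Gaussian concentration, the Sudakov--Fernique inequality, Sudakov minoration, chaining, the Hanson--Wright inequality and singular value bounds for Gaussian matrices; see \citet{vershynin2018}.

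Let $\calP$ be the set of projectors on $\bbH$ of rank at most $r_S$ whose range lies in some $U_2\otimes\cdots\otimes U_D$ with $\dim U_d\le2r_S$. It contains every $\hP_s$. Parametrizing by orthonormal bases of the $U_d$ and a core of bounded size shows that $\calP$ has $\eta$-nets of size $(C/\eta)^{Cm}$. Hence, for a Gaussian process with Lipschitz $L^2$ increments, replacing a subset of $\calP$ or $\calP^2$ by an $\eta$-net changes the expected supremum by at most $C\sqrt{\eta m}$. Also, the supremum of a Gaussian process with bounded variance is sub-Gaussian about its mean, with bounded parameter. The expected maximum of $N$ such suprema therefore exceeds their largest mean by at most $C\sqrt{\log N}$.

\begin{fact}[{\citealp[Theorems 1.3, 1.10, 1.11]{jagannath2017}; see also \citealp[Theorems 1, 2]{chensen2017}}]\label{fact1}
Let $f(q)=\sum_{j\ge2}c_jq^j$ be nonzero, with $c_j\ge0$ and radius of convergence above one. A centered Gaussian process on the unit sphere of $\bbR^N$ with covariance $f(\ip{x}{x'})$ has expected supremum $\{\mathcal E(f)+o(1)\}\sqrt N$, where
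$$
\mathcal E(f)=\min_\phi\frac12\int_0^1\Big(f''\phi+\frac1\phi\Big)
$$
over continuous, nonnegative, nonincreasing, concave $\phi$. The minimizer is $\phi(q)=\phi(1)+\int_q^1\nu([0,u])\,du$, where $\phi(1)>0$ and $\nu$ is a finite measure on $[0,1)$. The function
$G(q)=\int_q^1\{f'(u)-\int_0^u\phi^{-2}\}\,du$
is nonnegative, vanishes on the support of $\nu$, and satisfies $G'(1)=0$.
\end{fact}

\begin{fact}[{\citealp[Theorem 1]{panchenko2007}}]\label{fact2}
For every $\varepsilon>0$ there is $v\ge1$ with the following property. Let $x_j$ be independent and uniform on $[0,1]$. Given these, let $g$ be a centered Gaussian process on a Euclidean unit sphere, of any dimension, with covariance $v^2\sum_{j\ge1}4^{-j}x_j^2\ip{z}{z'}^j$. For any probability measure $\pi$ on the sphere, the probability measure $\pi_g\propto e^{g}\pi$ satisfies $\E\,\pi_g^{\otimes2}\{\ip{z}{z'}\le-\varepsilon\}\le\varepsilon$.
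\end{fact}

\subsection{A Gaussian process on subspaces}\label{sec:gauss}

Assume here that $r_0<r_S$, and let $1\le k\le r_S-r_0$. Put
$$
\theta=\frac{\gamma}{1-\gamma r_0},\qquad\xi(R)=\frac{\theta R}{1-\theta R},\qquad f_k(q)=\xi(kq^2),\qquad e_k=\sqrt k\,\mathcal E(f_k).
$$
Note that $\theta k\le\gamma(r_0+k)\le\gamma r_S<1$. Let $g_j$, $j\ge1$, be independent matrices on $\bbH^{\otimes j}$ with independent standard normal entries. On projectors of rank at most $r_S-r_0$, define
$$
Z(Q)=\sum_{j\ge1}\theta^{j/2}\ip{g_j}{Q^{\otimes j}},\qquad\text{so that}\quad\Cov\{Z(Q),Z(Q')\}=\xi(\ip{Q}{Q'}).
$$
Let $\calG_k$ consist of the rank-$k$ projectors $Q$ with $QP_0=0$ whose range lies in some $U_2\otimes\cdots\otimes U_D$, where $U_d$ contains the columns of $\bB_d$, $\dim U_2\le r_0+k$, and $\dim U_d\le2r_S$ for $d\ge3$. Let $\calS_k\subset\calG_k$ consist of those whose range is spanned by rank-one tensors. Write $U_0$ for the column space of $\bB_2$.

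Let $\phi_k,\nu_k$ be given by Fact \ref{fact1} for $f_k$. Let $\mu_k$ be the image of $\sqrt k\,\nu_k$ under $q\mapsto kq^2$, and put $\zeta_k=\mu_k(\{0\})$.

\begin{lemma}\label{lem:types}
Each $k$ is of one of two types. Type I: $\mu_k((0,u))>0$ for all $u>0$, and $\zeta_k=0$. Type II: $\mu_k$ is a point mass at zero, and $\zeta_k>0$. If $k<l$ are both of type II, then $\zeta_k>\zeta_l$.
\end{lemma}

\begin{proof}
Drop the subscript $k$, and put $a=\theta k$, $u=aq^2$ and $\psi=(f'')^{-1/2}$. Then $f''=2a(1+3u)(1-u)^{-3}$, and $\psi'$ is a negative multiple of $q(1+u)(1-u)^{1/2}(1+3u)^{-3/2}$. Logarithmic differentiation shows that
\begin{equation}\label{psi}
\psi''\text{ has the sign of }3u^3+u^2+5u-1 .
\end{equation}
So $\psi$ is concave at first, and once it becomes convex it stays convex. Also $G''=\phi^{-2}-f''$ has the sign of $\psi-\phi$, and $G'$ vanishes at $0$, at $1$ and at every zero of $G$.

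Suppose that positive points of the support of $\nu$ accumulate at zero. By Rolle's theorem, so do zeros of $\psi-\phi$. Thus $\nu(\{0\})=-\phi'(0+)=-\psi'(0)=0$, which is type I.

Otherwise, let $t$ be the smallest positive point of $\mathrm{supp}\,\nu\cup\{1\}$. Then $G(t)=0$, and $\phi$ agrees on $[0,t]$ with an affine function $\tilde\phi\ge\phi$. If $\nu(\{0\})=0$, then $G'$ is strictly concave on $[0,t]$ and vanishes at both ends. This gives $G(0)<G(t)=0$, a contradiction. So $\nu(\{0\})>0$ and $G(0)=0$. Since $\psi$ is not affine, $G$ is not identically zero on $[0,t]$. Hence $G''$, and with it $\psi-\tilde\phi$, takes the signs $+,-,+$ in this order in $(0,t)$. By \eqref{psi}, $\psi-\tilde\phi$ is increasing from the last of these three points onward. Thus $G''>0$ on $[t,1]$, and $G'(t)=G'(1)$ forces $t=1$. This is type II.

For type II write $\phi(q)=\phi(0)(1-q+xq)$ with $0<x<1$, and let $\Lambda(x)=x-1-\log x$. The equations $G'(1)=0$ and $G(0)=0$ give
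\begin{equation}\label{onersb}
\phi(0)^2=\frac{(1-a)^2}{2ax},\qquad\frac{1-a}2=\int_0^1\frac{xq\,dq}{1-q+xq}=\frac{x\Lambda(x)}{(1-x)^2}.
\end{equation}
So $x$ is strictly decreasing in $a$. The inequality $G''(0)\ge0$ reads $1-a\le\sqrt x$. Equivalently, $h(\sqrt x)\le0$ for $h(y)=\Lambda(y^2)-(1-y^2)^2/(2y)$. Now
$$
h'(y)=\frac{(1-y^2)(1-y)(1-3y)}{2y^2},\qquad h(1)=0,\qquad h(1/4)=\log16-\frac{345}{128}>0 .
$$
Thus $h>0$ on $[1/4,1)$, and $x<1/16$. By \eqref{onersb},
$$
\zeta_k=\sqrt k\,(1-x)\phi(0)=\sqrt{2x/\theta}\;\Lambda(x)/(1-x).
$$
Its derivative in $x$ is positive when $(1+x)\Lambda(x)>2(1-x)^2$. This holds on $(0,1/16]$, where $\Lambda(x)-2(1-x)^2$ decreases to $h(1/4)>0$.
\end{proof}

For rank-$k$ projectors $Q=VV\tp$ and $Q'=V'(V')\tp$, where $V,V'$ have orthonormal columns, let $O=V\tp V'$. Then $\ip{Q}{Q'}=\|O\|^2$.

\begin{lemma}\label{lem:upper}
Let $Y$ be a centered process on rank-$k$ projectors, jointly Gaussian with $Z$. Suppose that $\kappa(O)=\Cov\{Y(Q),Z(Q')\}$ and $\Cov\{Y(Q),Y(Q')\}$ are fixed polynomials in $\|O\|^2$ and $\det(O)^2$ without constant term. Let $\bar\kappa(q)=\kappa(qI_k)$, assume that $\bar\kappa'(1)=0$, and put $\ell=\sqrt k\int\{\bar\kappa(1)-\bar\kappa\}\,d\nu_k$. Then, for all sufficiently small $|t|$,
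$$
\E\sup_{\calG_k}(Z+tY)\le\{e_k+t\ell+Ct^2+o(1)\}\sqrt m .
$$
\end{lemma}

\begin{proof}
Let $\Xi_t(O)$ be the covariance of $Z+tY$. The function $\Xi_0(O)=\sum_j\theta^j\|O\|^{2j}$ is strongly convex on $\{\|O\|_{\rm op}\le1\}$, so $\Xi_t$ is convex there for small $|t|$. It is invariant under orthogonal conjugation, and the average of the conjugates of $O$ is $(\tr O/k)I_k$. By Jensen's inequality,
$$
\Xi_t(O)\ge f_{k,t}(\ip{V}{V'}/k),\qquad f_{k,t}(q)=\Xi_t(qI_k),
$$
with equality for $V=V'$. For small $|t|$, the even series $f_{k,t}$ has nonnegative coefficients.

Each $Q\in\calG_k$ has a basis $V=\{(M_0,M)\otimes M_3\otimes\cdots\otimes M_D\}K$. Here $M_0$ is a fixed basis of $U_0$, $M$ is $m\times k$, the core $K$ has bounded size, and $(M_0,M)$, $M_d$ and $K$ have orthonormal columns. An $\eta$-net for $(M_3,\dots,M_D,K)$ has $e^{o(m)}$ points. At each point, $V/\sqrt k$ ranges over unit vectors of a linear space of dimension at most $km+1$. By Sudakov--Fernique and Fact \ref{fact1}, the expected supremum over such a piece is at most $\{\mathcal E(f_{k,t})+o(1)\}\sqrt{km}$. Taking the maximum over the pieces and then letting $\eta\to0$ gives the same bound on $\calG_k$. Finally, the trial function $\phi_k$ gives $\mathcal E(f_{k,t})\le\mathcal E(f_k)+t\int\bar\kappa''\phi_k+Ct^2$, and integration by parts gives $\sqrt k\int\bar\kappa''\phi_k=\ell$.
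\end{proof}

The first half of the next proof is a comparison of the kind used for balanced multi-species models by \citet{bates2025}. The second half adapts the construction of \citet{subag2021}.

\begin{lemma}\label{lem:lower}
Under Condition \ref{c2}, $\E\sup_{\calS_k}Z\ge\{e_k-o(1)\}\sqrt m$.
\end{lemma}

\begin{proof}
\emph{Condition \ref{c2}(i).} Choose distinct coordinate tensors $c_1,\dots,c_k\in\bbR^{p_3\times\cdots\times p_D}$. Consider the spans of $u_1\otimes c_1,\dots,u_k\otimes c_k$ for unit vectors $u_j\perp U_0$. With $q_j=\ip{u_j}{u_j'}$, the covariance of $Z$ on this family is $\xi(\sum_jq_j^2)\le k^{-1}\sum_jf_k(q_j)$, with equality on the diagonal. The right side is the covariance of $k^{-1/2}$ times a sum of $k$ independent spherical processes. Sudakov--Fernique and Fact \ref{fact1} give the claim.

\emph{Condition \ref{c2}(ii).} Since $\theta k\le1/6$, \eqref{psi} shows that $\psi$ is concave. It minimizes the integrand in Fact \ref{fact1} pointwise, so $e_k=\int_0^1(kf_k'')^{1/2}$. Truncating the series for $Z$ can only lower its expected supremum, and a late truncation changes this integral arbitrarily little. It therefore suffices to attain the integral when $\xi$ is a truncated series.

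Fix a coordinate tensor $c_1$, omitted if $D=2$, and identify $U_0^\perp$ with $\bbR^{m-r_0}$. The polynomial $H(M)=Z(MM\tp\otimes c_1c_1\tp)$ is defined for all $(m-r_0)\times k$ matrices and has covariance $\xi(\|M\tp M'\|^2)$. By the usual bound for Gaussian multilinear forms, with probability tending to one its derivatives up to order three have norm at most $C\sqrt m$ on $\|M\|\le2\sqrt k$.

Fix $M$ with $M\tp M=qI_k$. Let the columns of $\Delta$ range over a subspace of dimension $m-r_0-k$ orthogonal to $M$. Expanding the covariance shows that the quadratic term of $H(M+\Delta)$ is $\sqrt m\,\mathrm{vec}(\Delta)\tp W\mathrm{vec}(\Delta)$, where, in distribution,
$$
\sqrt m\,W=\xi'(kq^2)^{1/2}\,I_k\otimes W_1+q\{2\xi''(kq^2)\}^{1/2}\,W_2 .
$$
Here $W_1,W_2$ are independent Gaussian orthogonal ensemble matrices with off-diagonal variance $1/2$. By asymptotic freeness \citep[Chapter 5]{anderson2010}, the spectral law of $W$ tends to the semicircle law with upper edge $x_q=(2\xi'+4kq^2\xi'')^{1/2}=\{f_k''(q)/k\}^{1/2}$.

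Let $1/\varepsilon$ be a large integer and $\chi(x)=\min\{(x-x_q+\varepsilon)_+,1\}$. Consider the $k\times k$ matrix of block traces of $\chi(W)^2/m$. The law of $W$ is invariant under orthogonal changes of basis in $\bbR^k$, so the mean of this matrix is $\{c_q+o(1)\}I_k$ with $c_q>0$. Its entries are $C/m$-Lipschitz in the underlying Gaussian variables. They are therefore within $o(1)$ of their means, except with probability $e^{-m^{3/2}}$. On this event, setting $\mathrm{vec}(\Delta)=\chi(W)g/\sqrt m$ for an independent standard normal $g$ gives $\Delta\tp\Delta=c_qI_k+o(1)$ with positive probability. The Rayleigh quotient of this vector is at least $x_q-\varepsilon$. After orthonormalizing and rescaling, we have a $\Delta$ with $\Delta\tp\Delta=\varepsilon I_k$ whose quadratic term is at least $k\varepsilon\{x_q-\varepsilon-o(1)\}\sqrt m$.

By a union bound, such a $\Delta$ exists at every point of fixed $\varepsilon^2$-nets of the sets $\{M\tp M=qI_k\}$, $q=0,\varepsilon,\dots,1-\varepsilon$. Start at $M=0$. At each step add $\Delta$, with the sign that makes the linear term nonnegative, and round to the next net. The step increases $H$ by at least $\{k\varepsilon x_q-C\varepsilon^{3/2}-o(1)\}\sqrt m$. After $1/\varepsilon$ steps we have $M\tp M=I_k$. Letting $\varepsilon\to0$ gives the bound in probability, and concentration gives it in expectation.
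\end{proof}

\begin{lemma}\label{lem:test}
Let $(H,Y)$ be jointly Gaussian on a finite set $T$ with $\log|T|\le C_0m$. Suppose that $Y$ is centered and that $K(\tau,\tau')=\Cov\{Y(\tau),H(\tau')\}$ satisfies $|K|\le C_0$. Suppose that there are $\varepsilon_0>0$, $\omega\ge0$ and vectors $z(\tau)$ of norm at most one such that
\begin{equation}\label{testcond}
K(\tau,\tau)+K(\tau',\tau')-K(\tau,\tau')-K(\tau',\tau)\le\omega\quad\text{whenever }\ip{z(\tau)}{z(\tau')}>-\varepsilon_0 .
\end{equation}
Then, for $0<t\le1$,
$$
\E\max H\le\E\max(H-tY)+\{2\sqrt{C_0\omega}+o(1)\}\sqrt m,
$$
where the $o(1)$ term depends only on $m,C_0,\varepsilon_0,\omega$.
\end{lemma}

\begin{proof}
Give each $z(\tau)$ an extra coordinate of its own to make it a unit vector. This leaves inner products between distinct indices unchanged. Take $\varepsilon\le\varepsilon_0$, an independent $g$ as in Fact \ref{fact2}, and $\beta=b\sqrt m$ with $b>0$. Let $[\cdot]$ denote averaging over independent draws $\tau,\tau'$ with probabilities proportional to $\exp\{\beta H(\tau)+g(z(\tau))\}$. Gaussian integration by parts, symmetry in $\tau,\tau'$, and Fact \ref{fact2} applied given $H$ yield
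$$
\E[Y]=\beta\,\E[K(\tau,\tau)-K(\tau,\tau')]\le\beta(\omega+2C_0\varepsilon).
$$
The entropy of the sampling law is at most $\log|T|$, so $[H]\ge\max H-(\log|T|+2\max_T|g|)/\beta$. Also $\E\max_T|g|\le Cv\sqrt m$. Since $\max(H-tY)\ge[H]-t[Y]$,
$$
\E\max H-\E\max(H-tY)\le(C_0/b+b\omega+2C_0b\varepsilon)\sqrt m+Cv/b .
$$
Let $m\to\infty$, then let $\varepsilon\to0$, and optimize over $b$.
\end{proof}

\begin{proposition}\label{prop:sep}
For each $\delta\in(0,1)$ there is $c>0$ such that the following hold for large $n$ and $1\le l\le r_S-r_0$.

\noindent(a) For every unit $x\in\bbH$, $\E\sup\{Z(Q):Q\in\calG_l,\ \|Qx\|^2\ge\delta\}\le(e_l-c)\sqrt m$.

\noindent(b) For $1\le k<l$,
$$
\E\sup\{Z(P)+Z(Q):P\in\calG_k,\ Q\in\calG_l,\ \ip{P}{Q}\ge\delta\}\le(e_k+e_l-c)\sqrt m .
$$
\end{proposition}

\begin{proof}
For a polynomial $b(R)=\sum_jb_jR^j$, put $Y_b(Q)=-\sum_{j\ge1}b_j\theta^{-j/2}\ip{g_j}{Q^{\otimes j}}$. Then $\Cov\{Y_b(Q),Z(Q')\}=b(0)-b(\ip{Q}{Q'})$. If $b(l)=b'(l)=0$, Lemma \ref{lem:upper} applies on $\calG_l$ with $\ell=\int b\,d\mu_l$.

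\emph{Part (a).} Put $z(Q)=Qx-\|Qx\|^2x$ and $\delta_1=\delta^4/4$. If $Q,Q'$ are in the index set and $\ip{z(Q)}{z(Q')}>-\delta^2/2$, then
$$
\ip{Q}{Q'}=\|QQ'\|^2\ge\ip{Qx}{Q'x}^2\ge\delta_1 .
$$
Let $b(R)=(\delta_1-R)(l-R)^N$ with $N\ge2$. It is nonpositive on $[\delta_1,l]$, so \eqref{testcond} holds for $(Z,Y_b)$ with $\omega=0$. By Lemma \ref{lem:types}, $\mu_l([0,\delta_1/2])>0$. Hence
$\int b\,d\mu_l\ge c(l-\delta_1/2)^N-C(l-\delta_1)^N>0$
for a large fixed $N$. For a small fixed $t>0$, Lemma \ref{lem:upper} gives $\E\sup_{\calG_l}(Z-tY_b)\le(e_l-2c)\sqrt m$. Apply Lemma \ref{lem:test} on a sufficiently fine net of the index set.

\emph{Part (b), when $l$ is of type I.} Replace the set of pairs by an $\eta$-net, so that $Q$ ranges over $e^{O(m)}$ points. The gap found below does not depend on $\eta$, so this is harmless. Put $\delta_0=\delta/(2k)$, and define $b$ as in part (a) with $\delta_0$ in place of $\delta$. For $Q=VV\tp$ of rank $l$, let $Q^\wedge$ be the projector on $\bbH^{\otimes l}$ onto the exterior product of the columns of $V$. Define
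$$
Y(Q)=-\sum_{j\ge0}b_j\theta^{-(l+j)/2}\ip{g_{l+j}}{Q^\wedge\otimes Q^{\otimes j}} .
$$
For any projector $P$ we have $\ip{Q^\wedge}{P^{\otimes l}}=\det(V\tp PV)$, and so
$$
\Cov\{Y(Q),Z(P)\}=-\det(V\tp PV)\,b(\ip{Q}{P}).
$$
This vanishes when $P$ has rank $k<l$. Thus \emph{$Y$ is independent of} $\calF=\sigma\{Z(P):P\in\calG_k\}$. For two rank-$l$ projectors, both the determinant and $\ip{Q^\wedge}{(Q')^\wedge}$ equal $\det(O)^2$. So Lemma \ref{lem:upper} applies, with $\ell=\int(R/l)^lb(R)\,\mu_l(dR)$. Since $l$ is of type I, $\ell>0$ for a large fixed $N$. Hence there are $t,c>0$ such that, with probability tending to one,
$$
\E\{\sup_{\calG_l}(Z-tY)\mid\calF\}\le(e_l-3c)\sqrt m .
$$
Given $\calF$, the process $Y$ is still centered and has the same covariance with $Z$. The determinant is nonnegative, so \eqref{testcond} holds with $\omega=0$ as in part (a). Applying Lemma \ref{lem:test} conditionally gives, on the same event and for all unit $x$,
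\begin{equation}\label{cond}
\E\{\max_{Q:\|Qx\|^2\ge\delta_0}Z(Q)\mid\calF\}\le(e_l-2c)\sqrt m .
\end{equation}

Next we cover the $\calF$-measurable set $\mathcal N=\{P\in\calG_k:Z(P)\ge(e_k-\varepsilon)\sqrt m\}$. Let $g_1'$ be an independent copy of $g_1$. The process $Z+\sqrt\varepsilon\ip{g_1'}{\cdot}$ has the law of $Z+(\sqrt{\theta+\varepsilon}-\sqrt\theta)\ip{g_1}{\cdot}$. By Lemma \ref{lem:upper} with $t=0$, its expected supremum on $\calG_k$ is at most $\{e_k+C\varepsilon+o(1)\}\sqrt m$. It follows that, with probability tending to one,
$$
\E\{\sup_{P\in\mathcal N}\ip{g_1'}{P}\mid\calF\}\le C\sqrt{\varepsilon m}.
$$
By Sudakov minoration, $\mathcal N$ has an $\calF$-measurable $\delta/(2\sqrt l)$-net of size at most $\exp(C\varepsilon m/\delta^2)$. Choose an orthonormal basis of the range of each net point. If $P\in\mathcal N$ and $\ip{P}{Q}\ge\delta$, then $\|Qx\|^2\ge\delta_0$ for one of these basis vectors $x$. For small $\varepsilon$, \eqref{cond} and conditional concentration show that $Z(Q)\le(e_l-c)\sqrt m$ for all such $Q$, with probability tending to one. If $P\notin\mathcal N$, then $Z(P)<(e_k-\varepsilon)\sqrt m$. Together with Lemma \ref{lem:upper} at $t=0$, this bounds the maximum over pairs by $\{e_k+e_l-\min(c,\varepsilon)+o_p(1)\}\sqrt m$. Concentration gives the bound in expectation.

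\emph{Part (b), when $l$ is of type II.} By Lemma \ref{lem:types}, $\zeta_k\ne\zeta_l$. Relabel $k,l$ as $k_1,k_2$ with $\zeta_{k_1}>\zeta_{k_2}$, and let $P\in\calG_{k_1}$, $Q\in\calG_{k_2}$. Choose $\alpha,h\in(0,1)$ so small that $h_1=(l+2)h<\delta$ and
$(1+\alpha)\mu_{k_2}([0,h_1])<\zeta_{k_1}$.
Fix $\rho\in[\delta,k]$. There are polynomials $b^-,b^+$, divisible by $\pi(R)=(R-k)^2(R-l)^2(R-\rho)^2$, such that
\begin{equation}\label{bumps}
b^-\le1_{[0,h^2)},\quad b^+\ge(1+\alpha)1_{[0,h_1]}\ \text{ on }[0,l],\qquad\int b^-d\mu_{k_1}>\int b^+d\mu_{k_2}.
\end{equation}
Indeed, the two step functions divided by $\pi$, and set to zero off their supports, are bounded and respectively lower and upper semicontinuous. They are bounded pointwise limits of polynomials from below and from above. Multiply by $\pi$ and use dominated convergence.

On pairs $\tau=(P,Q)$ with $|\ip{P}{Q}-\rho|\le\omega_0$, define
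$$
H=Z(P)+\alpha Z(Q),\qquad Y=Y_{b^-}(P)-Y_{b^+}(Q),\qquad z=\frac{P-hQ}{2\sqrt l}.
$$
Write $R_1=\ip{P}{Q'}$ and $R_2=\ip{Q}{P'}$. The left side of \eqref{testcond} equals
\begin{equation}\label{sym}
2b^-(\ip{P}{P'})-2\alpha b^+(\ip{Q}{Q'})+\sum_{j=1}^2\{\alpha b^-(R_j)-b^+(R_j)\}+O(\omega_0).
\end{equation}
If $\ip{z}{z'}>-h^2/(4l)$, then $h(R_1+R_2)\le\ip{P}{P'}+(l+1)h^2$. So $\ip{P}{P'}<h^2$ implies $R_1,R_2\le h_1$. By \eqref{bumps}, the expression \eqref{sym} is then at most $C\omega_0$, whether or not $\ip{P}{P'}<h^2$.

By \eqref{bumps} and Lemma \ref{lem:upper}, applied to $P$ and to $Q$ separately, there are $t,c>0$ with $\E\sup(H-tY)\le(e_{k_1}+\alpha e_{k_2}-2c)\sqrt m$. Choose the mesh of a net, and then $\omega_0$, sufficiently small. Lemma \ref{lem:test} gives $\E\sup H\le(e_{k_1}+\alpha e_{k_2}-c)\sqrt m$. Adding $(1-\alpha)\E\sup_{\calG_{k_2}}Z$ proves the claim for overlaps within $\omega_0$ of $\rho$. Finitely many such windows cover $[\delta,k]$.
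\end{proof}

\subsection{From regression to the Gaussian process}

Let $A\B=(\ip{\B}{\X_i})_{i\le n}$, so that $\y=A\B_0+\beps$. For $P\in\calP$, let $\B_P$ be the least squares estimator over $\bbR^p\otimes\range(P)$, and let $\Pi_P$ be the corresponding residual projector on $\bbR^n$. Put $\Delta_P=\B_P-\B_0$ and $N_P=\B_0(I-P)$. For coordinate subspaces, formulas like \eqref{gram} appear in \citet{lejeune2020}. We need them uniformly and for noncommuting projectors.

\begin{lemma}\label{lem:ols}
(a) There is an event $\mathcal A$, depending only on $A$ and of probability at least $1-e^{-cn}$, on which the following hold. First, $\|A\B\|\le C\sqrt n\|\B\|$ for all $\B\in\bbR^p\otimes U_2\otimes\cdots\otimes U_D$ with $\dim U_d\le4(r_S+r_0)$. Second, $\|A\B\|\ge c\sqrt n\|\B\|$ for all $\B\in\bbR^p\otimes\range(P)+\bbR\B_0$ and $P\in\calP$.

\noindent(b) Uniformly over $P,P'\in\calP$, with ranks $r,r'$,
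\begin{align}
1+\ip{\Delta_P}{\Delta_{P'}}&=\frac{1+\ip{N_P}{N_{P'}}}{1-\gamma\ip{P}{P'}}+o_p(1),\label{gram}\\
n^{-1}\ip{\Pi_P\y}{\Pi_{P'}\y}&=(1-\gamma r)(1-\gamma r')\{1+\ip{\Delta_P}{\Delta_{P'}}\}+o_p(1).\label{resid}
\end{align}
\end{lemma}

\begin{proof}
(a) A net argument bounds $\|A\B\|$ by $C\sqrt n$ on unit rank-one tensors. Each tensor in the first assertion is a sum of boundedly many orthogonal rank-one tensors. The space in the second assertion is the orthogonal sum of $\bbR^p\otimes\range(P)$ and $\bbR N_P$. The pairs $(P,N_P/\|N_P\|)$, with $0/0=0$, have nets of any fixed mesh of size $e^{O(m)}=e^{o(n)}$. At each net point the design is Gaussian with at most $r_Sp+1$ columns. Its smallest singular value is at least $c\sqrt n$, except with probability $e^{-cn}$. A union bound and the first assertion finish the proof.

(b) First fix a nonrandom sequence $(P,P')$. We prove both formulas for expectations. Since $\gamma r_S<1$, the inverse sample covariance matrices have operator norms with bounded moments of every order. The orders of magnitude below therefore hold in every $L^j$.

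Deleting observation $i$ gives $(\Pi_P\y)_i=(1-h_i)(\epsilon_i-\ip{\X_i}{\Delta_P^{(-i)}})$. The leverage $h_i$ has a beta distribution and tends to $\gamma r$. The deleted-sample error $\Delta_P^{(-i)}$ is independent of $(\X_i,\epsilon_i)$ and differs from $\Delta_P$ by $O(n^{-1/2})$. Multiplying by the same expression for $P'$ and taking expectations gives \eqref{resid} in expectation.

Rotate the first mode so that only the first $r_0$ rows of $\B_0$ are nonzero. Let $X_j$ be the $n\times\dim\bbH$ matrix formed by the $j$th rows of the covariates, and write $P=VV\tp$. Let $\Pi^{(j)}$ be the residual projector with the block $X_jV$ omitted, and put $u_j=\Pi^{(j)}(AN_P+\beps)$. By partial regression, row $j$ of $\B_P-\B_0P$ is
$$
V(V\tp X_j\tp\Pi^{(j)}X_jV)^{-1}V\tp X_j\tp u_j=\frac{PX_j\tp u_j}{n(1-\gamma r)}+o(n^{-1/2}).
$$
Here we used that $X_jV$ is independent of $(\Pi^{(j)},u_j)$, so that the inverted $r\times r$ matrix is Wishart with $n-r(p-1)$ degrees of freedom. Each row has norm $O(n^{-1/2})$, and $\|u_j-\Pi_P\y\|=O(1)$. The first $r_0$ rows therefore contribute $\ip{N_P}{N_{P'}}+o(1)$ to $\E\ip{\Delta_P}{\Delta_{P'}}$. The other rows are exchangeable, and for them all of $X_j$ is independent of $u_j$ and of its counterpart $u_j'$. Thus $\E\ip{PX_j\tp u_j}{P'X_j\tp u_j'}=\ip{P}{P'}\E\ip{u_j}{u_j'}$. Summing over $j$ and using \eqref{resid} in expectation, we obtain
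$$
\E\ip{\Delta_P}{\Delta_{P'}}=\ip{N_P}{N_{P'}}+\gamma\ip{P}{P'}\{1+\E\ip{\Delta_P}{\Delta_{P'}}\}+o(1).
$$
This is \eqref{gram} in expectation.

On $\mathcal A\cap\{\|\beps\|\le2\sqrt n\}$, the least squares formula shows that $\Delta_P$ and $n^{-1/2}\Pi_P\y$ are bounded and $Cn^{-1/2}$-Lipschitz in $(A,\beps)$. Extend their inner products to globally Lipschitz functions and apply Gaussian concentration. A fixed deviation from the mean then has probability at most $Ce^{-cn}$, which permits a union bound over nets of size $e^{O(m)}$. Finally, projectors of equal rank have bases with $\|V-V'\|\le C\|P-P'\|$. By (a), $\Delta_P$ is therefore Lipschitz in $P$ on this event, and on $\mathcal A$
\begin{equation}\label{lip}
\|\Pi_P-\Pi_{P'}\|_{\rm op}\le C\|P-P'\| .
\end{equation}
This gives uniformity.
\end{proof}

For equal ranks, $\Pi_P-\Pi_{P'}$ has trace zero. By \eqref{lip}, the Hanson--Wright inequality, chaining and $m=o(n)$, we have on $\mathcal A$, for projectors of a given rank and bounded $\eta$,
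\begin{equation}\label{modulus}
\E\Big\{\sup_{\|P-P'\|\le\eta}\big|\|\Pi_P\beps\|^2-\|\Pi_{P'}\beps\|^2\big|\ \Big|\ A\Big\}\le C\sqrt{\eta nm}.
\end{equation}
In the next two lemmas $r_0\le r_S$. Set $\calG_0=\calS_0=\{0\}$, $e_0=Z(0)=0$ and $n_k=n-(r_0+k)p$. For $Q\in\calG_k$, define
$$
F(Q)=\beps\tp M_Q\beps,\qquad M_Q=\sqrt{\frac{n_0}2}\Big(\frac{\Pi_{P_0}}{n_0}-\frac{\Pi_{P_0+Q}}{n_k}\Big).
$$

\begin{lemma}\label{lem:compare}
For nonempty nonrandom sets $T\subset\calG_k\times\calG_l$, with $0\le k,l\le r_S-r_0$,
$$
\sup_T\{F(Q)+F(Q')\}=\E\sup_T\{Z(Q)+Z(Q')\}+o_p(\sqrt m).
$$
\end{lemma}

\begin{proof}
We use the interpolation of \citet{nourdin2014}, conditionally on $A\in\mathcal A$. By \eqref{modulus}, we may assume that $\log|T|=O(m)$. Lemma \ref{lem:ols}(b), applied with zero signal, gives uniformly
\begin{equation}\label{stein}
2\ip{M_Q\beps}{M_{Q'}\beps}=\frac{1-\gamma r_0}{1-\gamma(r_0+\ip{Q}{Q'})}-1+o_p(1)=\xi(\ip{Q}{Q'})+o_p(1).
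\end{equation}
For $\tau\in T$, let $F_\tau$, $M_\tau$ and $Z_\tau$ denote the sums over its two coordinates. Put $\Gamma_{\tau\tau'}=2\ip{M_\tau\beps}{M_{\tau'}\beps}$ and $\varrho=\max|\Gamma_{\tau\tau'}-\Cov(Z_\tau,Z_{\tau'})|$. By \eqref{stein} and the bound $\varrho\le C(1+\|\beps\|^2/n)$, we have $\E(\varrho\mid A)=o_p(1)$.

Since $\tr M_\tau=0$, Gaussian integration by parts gives $\E\{F_\tau\varphi(F)\mid A\}=\sum_{\tau'}\E\{\Gamma_{\tau\tau'}\partial_{\tau'}\varphi(F)\mid A\}$ for smooth $\varphi$ with bounded derivatives. Let $\Phi(x)=\beta^{-1}\log\sum_\tau e^{\beta x_\tau}$, whose second derivatives have absolute sum at most $2\beta$. Take $Z$ independent of the data and differentiate $\E\{\Phi(\sqrt uF+\sqrt{1-u}Z)\mid A\}$ in $u$. This gives
$$
|\E(\max F_\tau\mid A)-\E\max Z_\tau|\le2\beta^{-1}\log|T|+\beta\,\E(\varrho\mid A).
$$
Taking $\beta=b\sqrt m$ with $b$ arbitrarily large shows that the left side is $o_p(\sqrt m)$. By the Poincar\'e inequality, the conditional variance of $\max F_\tau$ is at most $4\E(\max\|M_\tau\beps\|^2\mid A)\le C$.
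\end{proof}

\begin{lemma}\label{lem:reduce}
Let $r_s=r_0+k$ with $k\ge0$. There is a random $\hQ_s\in\calG_k$ with $\|\hP_s-P_0-\hQ_s\|=o_p(1)$ and $F(\hQ_s)\ge\{e_k-o_p(1)\}\sqrt m$. Also $\|N_{\hP_s}\|=o_p(1)$.
\end{lemma}

\begin{proof}
Drop the subscript $s$. For $Q\in\calS_k$, every tensor with rows in $\range(P_0+Q)$ has CP rank at most $r=r_0+k$. So \eqref{fit} gives
\begin{equation}\label{basic}
\|\Pi_{\hP}\y\|^2\le\inf_{Q\in\calS_k}\|\Pi_{P_0+Q}\beps\|^2+o_p(\sqrt{nm}).
\end{equation}
By Lemma \ref{lem:ols}, uniformly on $\calP$,
\begin{equation}\label{first}
n^{-1}\|\Pi_P\y\|^2=(1-\gamma\tr P)(1+\|N_P\|^2)+o_p(1).
\end{equation}
Hence $\hP$ has rank $r$ with probability tending to one. For $P$ of rank $r$, write
$$
\|\Pi_P\y\|^2=\|\Pi_P\beps\|^2+2\ip{\beps}{\Pi_PA\B_0}+\|\Pi_PA\B_0\|^2 .
$$
By \eqref{modulus}, the first term is $n-rp+O_p(\sqrt{nm})$ uniformly. On $\mathcal A$, the vector $\Pi_PA\B_0=\Pi_PAN_P$ is $C\sqrt n$-Lipschitz in $P$, and its norm lies between $c\sqrt n\|N_P\|$ and $C\sqrt n\|N_P\|$. By chaining given $A$, the second term is uniformly $O_p(\sqrt{nm})$, and its expected absolute supremum over $\{\|N_P\|\le\eta\}$ is at most $C\sqrt{\eta nm}$. Thus \eqref{basic} gives $\|N_{\hP}\|^2=O_p(\sqrt{m/n})$. The second term at $\hP$ is then $o_p(\sqrt{nm})$. Consequently \eqref{basic} holds with $\|\Pi_{\hP}\beps\|^2$ on the left.

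If $r_0=0$, take $\hQ=\hP$. Otherwise write $\B_0=\bB_1T_0\tp$, where $T_0$ has columns $\bbeta_2^{(j)}\otimes\cdots\otimes\bbeta_D^{(j)}$. The Schur product theorem gives $s_{\min}(T_0)\ge s_{\min}(\bB_2)$. By Condition \ref{c3}, $\|(I-\hP)T_0\|\le\|N_{\hP}\|/\lambda_n=o_p(1)$, and so $\|(I-\hP)P_0\|=o_p(1)$. The range of $\hP$ lies in some $\widehat U_2\otimes\cdots\otimes\widehat U_D$ with $\dim\widehat U_d\le r$. Hence every unit vector of $U_0$ is within $o_p(1)$ of $\widehat U_2$. A rotation of the second mode, within $o_p(1)$ of the identity in operator norm, moves $\widehat U_2$ to a space $U_2\supset U_0$ and moves $\hP$ to a projector $P'$ with $\|P'-\hP\|=o_p(1)$. For $d\ge3$, let $U_d$ be the sum of $\widehat U_d$ and the column space of $\bB_d$. Then $U_2\otimes\cdots\otimes U_D$ contains the ranges of $P'$ and $P_0$.

Let $\hQ$ project onto the leading $k$ eigenvectors of $(I-P_0)P'(I-P_0)$. With probability tending to one $\hQ\in\calG_k$, and $\|\hP-P_0-\hQ\|=o_p(1)$. By \eqref{modulus}, \eqref{basic} now holds with $\|\Pi_{P_0+\hQ}\beps\|^2$ on the left. That is, $F(\hQ)\ge\sup_{\calS_k}F-o_p(\sqrt m)$. Apply Lemmas \ref{lem:lower} and \ref{lem:compare}.
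\end{proof}

\subsection{Proofs of Theorem \ref{thm1} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $k=r_s-r_0$ and $l=r_t-r_0$. By Lemma \ref{lem:reduce}, it suffices to show that $\ip{\hQ_s}{\hQ_t}=o_p(1)$. This is trivial if $k=0$. Otherwise fix $\delta\in(0,1)$. By Proposition \ref{prop:sep}(b) and Lemma \ref{lem:compare}, with probability tending to one, every pair in $\calG_k\times\calG_l$ with overlap at least $\delta$ satisfies $F(Q)+F(Q')\le(e_k+e_l-c/2)\sqrt m$. By Lemma \ref{lem:reduce}, $F(\hQ_s)+F(\hQ_t)\ge\{e_k+e_l-o_p(1)\}\sqrt m$. Hence $\Pr\{\ip{\hQ_s}{\hQ_t}\ge\delta\}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use the standard second moment argument. Take $\B_0=\lambda_nu_1\otimes u_2\otimes c_1$, where $u_1,u_2$ are independent normalized vectors of random signs and $c_1$ is a coordinate tensor. Under this alternative, $y_i$ and $\ip{\X_i}{\B_0}/\lambda_n$ are standard normal with correlation $\lambda_n$. By Mehler's formula, the mixture likelihood ratio has second moment $\E(1-\lambda_n^2q_1q_2)^{-n}$ under the hypothesis, where $q_d=\ip{u_d}{u_d'}$ for independent copies $u_d'$. Put $a_n=n\lambda_n^2/\sqrt{pm}$, which tends to zero. For large $n$, the second moment is at most
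$$
\E\exp(2n\lambda_n^2|q_1q_2|)\le\E\exp\{a_n(pq_1^2+mq_2^2)\}\le(1-2a_n)^{-1}\to1 .
$$
The total variation distance between the hypothesis and the mixture therefore tends to zero.
\end{proof}

\subsection{Proofs of Theorem \ref{thm2} and Corollary \ref{cor1}}

\begin{proof}[Proof of Theorem \ref{thm2}]
The range of $\hP_s$ lies in the span of $r_s$ rank-one tensors. So $\B_{\hP_s}$ and $\B_0\hP_s$ have CP rank at most $r_s$. By \eqref{fit} and Lemma \ref{lem:ols}(a),
$$
cn\|\hB_{(s)}-\B_{\hP_s}\|^2\le\RSS(\hB_{(s)})-\RSS(\B_{\hP_s})=o_p(n).
$$
In view of \eqref{gram}, it remains to show that
\begin{equation}\label{need}
\|N_{\hP_s}-(\B_0-\B^*_{(s)})\|=o_p(1),\qquad\ip{\hP_s}{\hP_t}=\rho_{st}+o_p(1).
\end{equation}
For $r_s,r_t\ge r_0$, this is Lemma \ref{lem:reduce} and Theorem \ref{thm1}.

Let $r_s<r_0$, and let $d_s$ be the infimum of $\|\B-\B_0\|^2$ over CP rank at most $r_s$. By Condition \ref{c4}, an approximate minimizer has a row space of dimension $r_s$. Applying \eqref{first} to that space gives $\RSS(\hB_{(s)})/n\le(1-\gamma r_s)(1+d_s)+o_p(1)$. On the other hand $\|N_{\hP_s}\|^2\ge d_s$. By \eqref{first} again, $\hP_s$ has rank $r_s$ with probability tending to one, and $\|N_{\hP_s}\|^2=d_s+o_p(1)$. Condition \ref{c4} now gives $\|\B_0\hP_s-\B^*_{(s)}\|=o_p(1)$, and its singular value bound gives $\|\hP_s-P_s^*\|=o_p(1)$.

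This proves \eqref{need}, except when $r_s<r_0<r_t$. In that case we also need $\ip{P_s^*}{\hQ_t}=o_p(1)$. Apply Proposition \ref{prop:sep}(a), with Lemmas \ref{lem:compare} and \ref{lem:reduce}, to each vector of a nonrandom orthonormal basis of $\range(P_s^*)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Here $\Omega_{ss}=v(r_s)$ and $\Omega_{st}=v(r_0)$ for $s\ne t$, which gives \eqref{diag}. Moreover
\begin{equation}\label{excess}
v(r)-v(r_0)=\frac{\gamma(r-r_0)}{(1-\gamma r)(1-\gamma r_0)} .
\end{equation}
In (i), the limiting ratio is $1+S^{-2}\sum_s(s-1)/(1-\gamma s)$, which obeys the stated bound. In (ii), $1-\gamma r_0\ge3/4$ and $1-\gamma r_s\ge1/2$. So the limit of $L(\bar\w)$ is at most $\gamma(4r_0+16)/3$, while $v(r_1)\ge\gamma(S+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
Given the fits from outside fold $j$, the vectors of $S$ prediction errors in that fold are independent and centered Gaussian. By Theorem \ref{thm2}, applied with sample size $n(1-1/J)$, their covariances are $1+\Omega_{st}(\gamma_J)+o_p(1)$. The conditional law of large numbers gives the first assertion.

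The matrix $(\rho_{st})$ is a Gram matrix plus a nonnegative diagonal matrix, and its entries are nonnegative. Expanding $(1-\gamma\rho_{st})^{-1}$ and using the Schur product theorem gives, on $\calW$,
$$
\w\tp\Omega(\gamma)\w\ge\gamma\sum_{s,t}w_sw_t\rho_{st}\ge\gamma/S .
$$
Also $|\Omega_{st}(\gamma_J)-\Omega_{st}(\gamma)|\le C/\{J(1-\gamma_Jr_S)\}$. Since $\widehat\w$ minimizes $\w\tp\Omega(\gamma_J)\w$ up to $o_p(1)$, Theorem \ref{thm2} gives the bound on the ratio.

If $r_1>r_0$, the limit \eqref{diag} is strictly convex. It is minimized by weights proportional to $1/\{v(r_s)-v(r_0)\}$. Using \eqref{excess} with $\gamma_J$ gives \eqref{weights}. The ratio $(1-\gamma_Jr)/(1-\gamma r)$ is strictly decreasing in $r$. So for $S\ge2$ these weights differ from the unique minimizer for $\gamma$, and the limiting loss ratio exceeds one.
\end{proof}

\end{document}
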